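# The optimal number of evaluations for global convergence to a multiple root of a real-rooted polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract** The eighth-order family of Behl, Cordero, Motsa and Torregrosa was observed to converge globally to the multiple zero of two real-rooted polynomials. We determine how fast such convergence can be in the worst case. Let $f$ be real-rooted of degree $d$, with a zero $\xi\in[-1,1]$ of known multiplicity $m$, $2\le m<d$, and with all other zeros of lower multiplicity. No separation of the zeros is assumed. We consider deterministic methods that use exact values, at complex points, of $f$ and its derivatives up to a fixed order. For all $m$, $d$ and $L\ge1$ we find, up to a constant factor, the number of evaluations needed to locate $\xi$ within $e^{-L}$. The answer changes at $m/d=1/2$. For a fixed ratio below one half, the number is proportional to $d$. For a fixed ratio in $[1/2,1)$ and $d\ge L$, it is $(1+o(1))L/\log L$ as $L\to\infty$, and a new scheme with memory attains it.

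**Keywords** Nonlinear equations, multiple roots, global convergence, optimal methods, lower bounds, real-rooted polynomials.

## 1 Introduction

Most methods for a zero $\xi$ of known multiplicity $m$ are built on the modified Newton step

$$y_n=x_n-m\frac{f(x_n)}{f'(x_n)}. \tag{1}$$

Behl et al. [1] completed it with two weighted substeps,

$$z_n=y_n-\frac{f(x_n)}{f'(x_n)}u_nQ(h_n),\qquad x_{n+1}=z_n-\frac{f(x_n)}{f'(x_n)}u_nt_nG(h_n,t_n), \tag{2}$$

where $u_n=(f(y_n)/f(x_n))^{1/m}$, $t_n=(f(z_n)/f(y_n))^{1/m}$ and $h_n=u_n/(a_1+a_2u_n)$. They gave conditions on $Q$ and $G$ for order eight, which is the Kung–Traub value [2] for four evaluations. Other eighth-order families have followed [3, 4]. Recently, Colbrook [5] proved the Kung–Traub conjecture for simple zeros.

These results are local, and their constants depend on $f$. However, the dynamical planes in [1] suggest more. For the real-rooted polynomials

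$$(x-1.75)^2(x-1.72),\qquad (x-4)^3(x+4)(x-8)(x-20)(x-12)(x+12), \tag{3}$$

members of (2) are reported to converge globally to the multiple zero, passing over the simple ones. In the first case, where two zeros are close, the reported error constants exceed $10^9$. This raises the question of how quickly any method can be guaranteed to find the multiple zero, wherever the other zeros lie.

Worst-case results are available for neighbouring problems. Sikorski [6] proved that bisection is optimal for smooth functions with a sign change. A minimax error between $(c/n)^n$ and $(C/n)^n$ was obtained very recently for a class of monotone concave functions [7]. Louis and Vempala [8] located the largest zero of a real-rooted polynomial with $O(\log d\,\log(1/\varepsilon))$ evaluations. Newton-type steps for clusters of zeros are analysed in [9, 10]. None of these works determines the cost of finding the multiple zero, and we know of no other that does.

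To state the result, let $2\le m<d$ and put

$$k=d-m,\qquad \Delta=\max\{d-2m,0\},\qquad L=\log(1/\varepsilon)\ge1 .$$

Let $\mathcal P(m,d)$ be the class of monic real-rooted polynomials of degree $d$ that have a zero $\xi\in[-1,1]$ of multiplicity $m$, and whose other zeros have multiplicities less than $m$.

Fix an integer $s\ge2$. An *evaluation* is one exact number $f^{(j)}(z)$, with $0\le j<s$ and *node* $z\in\mathbb C$. A *method* knows $m$, $d$ and $\varepsilon$. It chooses each evaluation, and finally its output, by arbitrary deterministic rules from all earlier answers. Thus memory is allowed and only evaluations are counted. Let $N(m,d,\varepsilon)$ be the least number of evaluations with which some method has error at most $\varepsilon$ on all of $\mathcal P(m,d)$. We prove that

$$N(m,d,\varepsilon)\asymp \Delta+\min\left\{k,\ 1+\frac{L}{\log(2Ld/k)}\right\}, \tag{4}$$

with constants depending only on $s$. If $m/d$ stays in a compact subset of $[1/2,1)$ and $d\ge L$, we also obtain the leading constant: $N\sim L/\log L$ as $L\to\infty$. The ratios $2/3$ and $3/8$ of the polynomials (3) lie on opposite sides of the threshold $1/2$.

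The proofs borrow several ideas. Testing a fast step and falling back on subdivision is standard in root isolation [10]. The sign argument in Lemma 1 comes from the theory of Chebyshev systems [11]. Perturbations that preserve earlier answers go back to Brent et al. [12], and Lemma 2 rests on the Hermite–Walsh remainder formula [13].

Section 2 constructs the scheme and bounds its cost. Section 3 proves the lower bounds and formula (4). Section 4 applies them to the family (2), and Section 5 gives the conclusions.

## 2 Development of the scheme

In this section $f\in\mathcal P(m,d)$ and $d\le3m$. Sums over $\zeta$ run over the zeros of $f$ with multiplicity, and the constants in $O(\cdot)$ are absolute. The scheme combines two kinds of steps.

**Safe step.** Suppose that $\xi\in[x-r,x+r]$. Let $J_-$ and $J_+$ be the closed end pieces of this interval, each of length $\delta r$, where $\delta$ is the constant of Lemma 1. An end piece is *excluded* if no member of $\mathcal P(m,d)$ with the observed values has its $m$-fold zero there.

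Evaluate $f$ and $f'$ at $x+\mathrm ir$ and $x+2\mathrm ir$. If neither piece is excluded, call the step *long* and also evaluate $f$ and $f'$ at $x+l\mathrm ir$ for $3\le l\le4\Delta+3$. Then remove one excluded piece. The remaining interval has radius $\beta r$, where $\beta=1-\delta/2$.

**Fast step.** Let $\lambda<1$ be an integer power of $\beta$, and put $\Lambda=\log(1/\lambda)$ and $r_j=\lambda^j$ for $j\in\mathbb Z$. To a real centre $x_j$ we attach the node $z_j=x_j+(4+\mathrm i)r_j$.

Step $j\ge3$ starts from $x_{j-2},x_{j-1},x_j$ and the stored values $f(z_{j-2})$, $f(z_{j-1})$. It evaluates $f(z_j)$ and forms the equation

$$\Phi(t):=Uq(t)-Vp(t)=0,\qquad t\in\mathbb R, \tag{5}$$

where

$$U=\log\left|\frac{f(z_{j-2})}{f(z_{j-1})}\right|,\quad V=\log\left|\frac{f(z_{j-1})}{f(z_j)}\right|,\quad p(t)=\log\left|\frac{z_{j-2}-t}{z_{j-1}-t}\right|,\quad q(t)=\log\left|\frac{z_{j-1}-t}{z_j-t}\right| .$$

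There are two outcomes.

1. If (5) has a solution with $|t-x_j|\le r_j$, the step is *accepted*, and $x_{j+1}$ is the least such solution.
2. Otherwise we *restart*. Safe steps reduce the interval of centre $x_{j-1}$ and radius $r_{j-2}$ to one of radius $r_{j+2}$. Its centre becomes the new value of $x_{j-1}$, $x_j$ and $x_{j+1}$, and $f$ is evaluated at the new $z_{j-1}$ and $z_j$.

The scheme begins with a restart at $j=2$, taking $x_1=0$. It performs steps $3,\dots,J$, where $J=\lceil L/\Lambda\rceil+2$, and returns $x_J$.

The next lemma justifies the safe step. We write $\psi(u)=\min\{u^2,u^{-2}\}$, with $\psi(0)=0$.

**Lemma 1** *There is an absolute constant $\delta\in(0,1/2)$ such that every long step excludes an end piece. Moreover, a step of radius $r$ can be long only if*

$$\sum_\zeta\psi\big(|\zeta-\xi|/r\big)\ge m/160. \tag{6}$$

*Proof* We use the coordinate $(z-x)/r$, so that the interval is $[-1,1]$. Let $D_h(t)=\prod_{l=1}^h(t^2+l^2)$. The values of $f'/f=\sum_\zeta(z-\zeta)^{-1}$ at $\mathrm i,\dots,h\mathrm i$ also give its values at the conjugate points. Since $d$ is known, partial fractions show that they determine

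$$\sum_\zeta R(\zeta)/D_h(\zeta)\quad\text{for every polynomial } R \text{ with }\deg R\le2h. \tag{7}$$

Suppose that the step is long. Then some $\tilde f\in\mathcal P(m,d)$ with the same first four values has its $m$-fold zero in $[-1,1]$, at distance at least $1/2$ from $\xi$. As $D_2\le10$ on $[-1,1]$, computing (7) from $\tilde f$ gives

$$\sum_\zeta(\zeta-\xi)^2/D_2(\zeta)\ge m/40 .$$

For $u=|\zeta-\xi|$ we have $u^2\le2(1+\zeta^2)$, so $D_2(\zeta)\ge\max\{4,u^4/4\}$. Each term is therefore at most $4\psi(u)$, which proves (6).

Next we construct a test function. For $a\ne b$, the linear map $(A,B)\mapsto(t-a)^2A+(t-b)^2B$ on pairs of real polynomials of degree at most two has a one-dimensional kernel. So it is onto the polynomials of degree at most four. For $(a,b)=(-1,1)$ it sends $A=B=(t^2+4)/2$ to $D_2$. For $(a,b)$ near $(-1,1)$ we can therefore write

$$D_2=(t-a)^2A+(t-b)^2B$$

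with $A$ and $B$ close to $(t^2+4)/2$ coefficientwise, and hence positive on $\mathbb R$. The function $P=(t-a)^2A/D_2$ is then uniformly close on $\mathbb R$ to $\frac12+t/(t^2+1)$. We fix $\delta$ so small that, for all $a\in J_-$ and $b\in J_+$,

$$0\le P\le1,\quad P(a)=0,\quad P(b)=1,\quad P\le\tfrac34\text{ on }(-\infty,0],\quad P\ge\tfrac14\text{ on }[0,\infty). \tag{8}$$

Now let $h=4\Delta+3$, and suppose that neither piece is excluded after the long step. Then two members $f_-$, $f_+$ of the class have the same sums (7), and their $m$-fold zeros are $a\in J_-$ and $b\in J_+$. Let $Z_-$ and $Z_+$ be the multisets of their other $k$ zeros. Equality of the sums of $P$ reads

$$\sum_{\eta\in Z_-}(1-P(\eta))+\sum_{\eta\in Z_+}P(\eta)=k-m\le\Delta .$$

Let $E$ consist of $a$, $b$, the negative points of $Z_-$ and the positive points of $Z_+$. By (8), $E$ has at most $4\Delta+2=h-1$ elements.

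Let $\sigma(t)$ be the multiplicity of $t$ in $f_-$ minus its multiplicity in $f_+$. Then $t\sigma(t)\ge0$ outside $E$, and $\sum_t\sigma(t)R(t)/D_h(t)=0$ whenever $\deg R\le2h$. For $R=t\prod_{\eta\in E}(t-\eta)^2$ all terms are nonnegative, so $\sigma$ vanishes outside $E\cup\{0\}$. Taking next $R=\prod(t-\eta)$, over $\eta\in E\cup\{0\}$ with $\eta\ne a$, gives $\sigma(a)=0$. This is impossible, because $a$ has multiplicity $m$ in $f_-$ and less than $m$ in $f_+$. $\square$

In Theorem 1 we show that restarts are rare, because each one can be charged to many zeros at a particular distance from $\xi$.

**Theorem 1** *Let $d\le3m$, and let $\lambda$ be smaller than a suitable absolute constant. For every $f\in\mathcal P(m,d)$ the scheme returns $x_J$ with $|x_J-\xi|\le\varepsilon$, using at most*

$$L/\Lambda+O\big(\Lambda^3/\lambda+\Delta\big) \tag{9}$$

*evaluations. Consequently $N(m,d,\varepsilon)=O(L/\log(2L)+\Delta)$, and for $L\ge3$,*

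$$N(m,d,\varepsilon)\le\frac{L}{\log L}+O\left(\frac{L\log\log L}{\log^2L}+\Delta\right). \tag{10}$$

*Proof* We first show that there is an absolute constant $K\ge1$ such that, at the start of each step $j\ge3$,

$$|x_{j-1}-x_{j-2}|\le r_{j-2},\qquad|x_j-x_{j-1}|\le r_{j-1},\qquad|\xi-x_{j-1}|\le Kr_{j-1}. \tag{11}$$

If $K\lambda\le1$, the last inequality ensures that a restart begins with an interval containing $\xi$. Such a restart, like the initial one, establishes (11) for the next step. It remains to treat accepted steps.

For $h\in\{j-2,j-1,j\}$, the first two inequalities in (11) give $|z_h-x_j|\le7r_h$. Also $|z_h-t|\ge r_h$ for real $t$. Writing $u=|t-x_j|$, we obtain

$$\Big|\log|z_h-t|-\log\max\{r_h,u\}\Big|\le\log8,\qquad\left|\frac{d}{dt}\log|z_h-t|\right|\le\frac1{r_h}. \tag{12}$$

Therefore

$$-O(1)\le p,q\le\Lambda+O(1)\ \text{ on }\mathbb R,\qquad p,q=\Lambda+O(1)\ \text{ for }u\le3r_j. \tag{13}$$

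Checking the four ranges of $u$ separated by $r_j$, $r_{j-1}$ and $r_{j-2}$, we also get

$$p(t)-q(t)=\omega(u)+O(1),\qquad\omega(u)=\max\left\{0,\min\left\{\log\frac u{r_j},\log\frac{r_{j-2}}u\right\}\right\}, \tag{14}$$

with $\omega(0)=0$. Note that $U=\sum_\zeta p(\zeta)$ and $V=\sum_\zeta q(\zeta)$, so $|U|,|V|\le2d\Lambda$ for small $\lambda$.

If the step is accepted with solution $t$, then $(U-V)p(t)=U\,(p(t)-q(t))$, and (13) gives $U-V=O(d)$. On the other hand, (14) gives

$$U-V\ge m\,\omega(|\xi-x_j|)-O(d).$$

Since $d\le3m$, it follows that $\omega(|\xi-x_j|)\le C_0$, where $C_0$ is an absolute constant that does not depend on $K$. We set $K=e^{C_0}$.

By (11), $|\xi-x_j|\le(K+1)r_{j-1}<r_{j-2}/K$ for small $\lambda$. So the second logarithm in $\omega(|\xi-x_j|)$ exceeds $C_0$, and the first must be at most $C_0$. Thus $|\xi-x_j|\le Kr_j$, which proves (11) for the next step. In particular, $|\xi-x_J|\le Kr_J\le\varepsilon$.

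To count the restarts, let $n_j$ be the number of zeros, with multiplicity, that satisfy $r_{j+2}<|\zeta-\xi|\le r_{j-4}$. Call $j$ *quiet* if $n_j\le\lambda m/\Lambda^2$. Each zero other than $\xi$ is counted for six integers $j$, and $k\le2m$. So at most $12\Lambda^2/\lambda$ indices are not quiet. We claim the following.

$(*)$ *If $j$ is quiet and $|\xi-x_j|\le2r_j$, then (5) has exactly one solution with $|t-x_j|\le3r_j$, and it satisfies $|t-\xi|\le r_{j+1}/2$.*

Indeed, (13) gives $U\ge m\Lambda-O(d)\ge m\Lambda/2$. For $|t-x_j|\le3r_j$ the number $w=4-(t-x_j)/r_j$ lies in $[1,7]$, so

$$q'(t)\ge\frac1{r_j}\left(\frac w{w^2+1}-\lambda\right)\ge\frac1{8r_j},\qquad|p'(t)|\le\frac{2\lambda}{r_j}.$$

Hence $\Phi'\ge m\Lambda/(20r_j)$ on this interval when $\lambda$ is small.

Next, $\Phi(\xi)=\sum_\zeta F(\zeta)$, where $F(\zeta)=p(\zeta)q(\xi)-q(\zeta)p(\xi)$. We distinguish three kinds of zeros.

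- If $|\zeta-\xi|\le r_{j+2}$, then $F(\zeta)=O(\lambda^2\Lambda)$, because $F(\xi)=0$ and $F'=O(\Lambda/r_j)$.
- If $|\zeta-\xi|>r_{j-4}$, then $p(\zeta),q(\zeta)=O(\lambda^2)$, because the three nodes lie within $9r_{j-2}$ of $\xi$. Again $F(\zeta)=O(\lambda^2\Lambda)$.
- For the remaining $n_j$ zeros, $F(\zeta)=O(\Lambda^2)$.

Thus $\Phi(\xi)=O(d\lambda^2\Lambda+n_j\Lambda^2)=O(m\lambda)$. Dividing by the lower bound for $\Phi'$ gives $O(r_{j+1}/\Lambda)$, which is less than $r_{j+1}/2$ for small $\lambda$. This proves $(*)$.

Now let $j\ge5$, and let $j-2$, $j-1$ and $j$ be quiet. We check that $|\xi-x_j|\le r_j/2$ at the start of step $j$.

- If step $j-1$ was a restart, this is immediate.
- If step $j-1$ was accepted and step $j-2$ was a restart, apply $(*)$ at $j-1$.
- If both were accepted, (11) gives $|\xi-x_{j-2}|\le2r_{j-2}$. Apply $(*)$ at $j-2$ and then at $j-1$.

By $(*)$ at $j$, step $j$ is therefore accepted. So there are at most $3+36\Lambda^2/\lambda$ restarts. Each uses $O(\Lambda)$ evaluations, apart from the additional ones made in long steps.

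Every safe step has radius $\beta^l$ for an integer $l$, and each such radius occurs in at most four restarts. Moreover, $\sum_{l\in\mathbb Z}\psi(u\beta^{-l})\le2/(1-\beta^2)$ for every $u\ge0$. By (6) and $d\le3m$, the whole run contains $O(1)$ long steps. Each costs $8\Delta+2$ additional evaluations. Adding the $\lceil L/\Lambda\rceil$ evaluations of the fast steps proves (9).

For large $L$ we choose $1/\lambda\asymp L/\log^5L$, and for bounded $L$ we keep $\lambda$ fixed. This gives the last two assertions. $\square$

**Remark 1** Equation (5) results from eliminating $M$ between the relations
$$|f(z_h)/f(z_{h-1})|^{1/M}=|z_h-t|/|z_{h-1}-t|,\qquad h=j-1,\ j.$$
So the fast step uses root ratios, as (2) does, but fits the exponent to the data. The reason is that zeros which have not yet separated from $\xi$ increase its apparent multiplicity.

## 3 Optimality of the scheme

Put $\nu=2s$. In this section $z_1,z_2,\dots$ are the nodes chosen by an arbitrary method, and

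$$W_j(z)=\prod_{l=1}^j(z-z_l)^s(z-\bar z_l)^s,\qquad W_0=1 .$$

This is a real polynomial of degree $\nu j$. Polynomials congruent modulo $W_j$ give the same answers to the first $j$ evaluations. We choose the answers successively, and finally exhibit two members of $\mathcal P(m,d)$ that produce all of them. On one of the two, the error is at least half the distance between their $m$-fold zeros. A method that stops early can be padded with unused evaluations.

The first bound applies below the threshold, where a cluster of simple zeros can imitate the multiple zero.

**Theorem 2** *Let $n\ge1$, $2sn\le d-2m$ and $0<\varepsilon<1$. Every method with $n$ evaluations has error greater than $\varepsilon$ on some $f\in\mathcal P(m,d)$ whose other zeros are simple and lie in $[-1,1]$.*

*Proof* We answer according to a polynomial $hg$, where $h=(z-a)^m(z-b)^m$. Here $a\in(-1,-\varepsilon)$ and $b\in(\varepsilon,1)$ are not nodes, and $g$ is monic with $d-2m$ simple zeros in $(-\varepsilon,\varepsilon)$.

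Suppose that $j\le n$ answers have been given, and let $\tilde h$ be monic, real, of degree $2m$ and close to $h$. Let $H$ be the Hermite interpolant of $(h/\tilde h-1)g$ at the zeros of $W_j$, with $H=0$ if $j=0$. It is real, has degree less than $\deg g$, and tends to zero as $\tilde h\to h$. So $\tilde g=g+H$ is monic with simple zeros in $(-\varepsilon,\varepsilon)$ when $\tilde h$ is close enough to $h$. Moreover, $\tilde h\tilde g\equiv hg\pmod{W_j}$.

If the next node is $a$ or $b$, we use this construction to move that zero slightly before answering. After the last answer we use it twice more. First we split $b$ into $m$ distinct nearby real zeros and keep $a$. Then we instead split $a$ and keep $b$. The two resulting members of $\mathcal P(m,d)$ produce all the answers, and $b-a>2\varepsilon$. $\square$

The second bound also applies above the threshold. Before each answer, we move a cluster away from the new node and leave a few of its zeros behind. Small displacements of those zeros then conceal all later movements of the cluster.

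We fix the constants

$$\gamma=\frac{1}{100\,(40e\nu)^{\nu}},\qquad\kappa=\frac1{8\nu},$$

and for $0<\lambda\le\gamma$ we put $\rho_l=\lambda^{l-1}/16$. A *configuration of depth $j$* consists of real centres $a_0=0,a_1,\dots,a_j$ and a monic polynomial $g_j$ of degree $\nu j$ with the following properties.

(a) For $1\le l\le j$, we have $|a_l-a_{l-1}|=4\rho_l$ and $|z_l-a_l|\ge4\rho_l$.

(b) For $1\le l\le j$ and $1\le\mu\le\nu$, the polynomial $g_j$ has a real zero at distance at most $\kappa\sum_{h=l}^{j-1}\rho_h$ from
$$\zeta_{l,\mu}=a_l+\rho_l\left(1+\frac{\mu-1/2}{\nu}\right).$$

We call these the zeros of *level* $l$. The nodes of level $l$ are $z_l$ and $\bar z_l$, each counted $s$ times.

The intervals $I_{l,\mu}=[\zeta_{l,\mu}-2\kappa\rho_l,\zeta_{l,\mu}+2\kappa\rho_l]$ lie in $[a_l+\rho_l,a_l+2\rho_l]$. Two of the same level are at least $4\kappa\rho_l$ apart. Since $|a_h-a_l|\le8\lambda\rho_l$ for $h>l$, intervals of different levels are disjoint. For the same reason, the disc $\mathcal D_j=\{|z-a_j|\le\rho_j/2\}$ lies in $\mathcal D_l$ for $1\le l\le j$. Thus $\mathcal D_j$ contains no zero of $W_j$ and meets no $I_{l,\mu}$ with $l\le j$.

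**Lemma 2** *Consider a configuration of depth $j\ge1$. Let $\phi$ be analytic on the set $\{|z-a_j|\ge\rho_j/2\}\cup\{\infty\}$. Suppose that $\phi(\infty)=1$, and that $\phi(\bar z)=\overline{\phi(z)}$ and $|\phi-1|\le48\gamma$ on this set. Then a monic real polynomial $\tilde g$ of degree $\nu j$ interpolates $\phi g_j$ at the zeros of $W_j$, with multiplicity, and has a real zero within $\kappa\rho_j$ of each zero of $g_j$.*

*Proof* Let $H$ be the Hermite interpolant of $(\phi-1)g_j$ at the zeros of $W_j$. By symmetry $H$ is real, and $\deg H<\nu j$. Put $\tilde g=g_j+H$.

The function $((\phi-1)g_j-H)/W_j$ is analytic on and outside $\partial\mathcal D_j$ and vanishes at infinity. We apply Cauchy's formula to it. The term $H/W_j$ contributes nothing to the integral, because it is analytic on $\mathcal D_j$. With $B=W_j/g_j$, we obtain

$$\frac{\tilde g(\tau)}{g_j(\tau)}=\phi(\tau)-\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D_j}\frac{B(\tau)}{B(t)}\,\frac{\phi(t)-1}{\tau-t}\,dt \tag{15}$$

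whenever $\tau\notin\mathcal D_j$ and $g_j(\tau)\ne0$.

Let $\zeta\in I_{l,\mu}$ be a zero of $g_j$, and take $\tau=\zeta\pm\kappa\rho_j$. By (b), $\tau\in I_{l,\mu}$. Fix $t\in\partial\mathcal D_j$ and write $D=|\tau-t|$. For a node $y$ and a zero $\eta$ of level $h$, the inclusions above give

$$\tfrac12\rho_l\le D\le\tfrac52\rho_l,\qquad|t-y|\ge\tfrac72\rho_h,\qquad\tfrac12\rho_h\le|t-\eta|\le\tfrac52\rho_h .$$

Pair the $\nu$ nodes of each level with its $\nu$ zeros. Then $|B(\tau)/B(t)|$ is the product of the factors

$$\chi=\frac{|\tau-y|}{|t-y|}\cdot\frac{|t-\eta|}{|\tau-\eta|}.$$

We bound them level by level, using the triangle inequality.

- If $h<l$, then $\chi\le(1+\lambda^{l-h})/(1-5\lambda^{l-h})\le1+12\lambda^{l-h}$. The product of all such factors is at most $e^{24\nu\lambda}\le e^\nu$.
- If $h>l$, put $X=D/\rho_h\ge1/(2\lambda)\ge50$. Then $\chi\le(1+2X/7)/(2X/5-1)\le1$.
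- If $h=l$, then $\chi\le5\rho_l/|\tau-\eta|$. Here $|\tau-\eta|=\kappa\rho_j$ for $\eta=\zeta$, and $|\tau-\eta|\ge\kappa\rho_l$ otherwise. The product is at most $(40\nu)^\nu\rho_l/\rho_j$.

Inserting these bounds in (15), we find

$$\left|\frac{\tilde g(\tau)}{g_j(\tau)}-1\right|\le48\gamma+\frac{\rho_j}2\cdot(40e\nu)^\nu\frac{\rho_l}{\rho_j}\cdot48\gamma\cdot\frac2{\rho_l}<1 .$$

So $\tilde g$ has the sign of $g_j$ at both points $\zeta\pm\kappa\rho_j$. These signs are opposite, and hence $\tilde g$ vanishes between them. $\square$

**Theorem 3** *Let $n\ge1$ and $1\le T<m$ be integers with $2snT\le k$. Every method with $n$ evaluations has error at least*

$$\frac14\left(\frac{\gamma T}{d}\right)^n \tag{16}$$

*on some $f\in\mathcal P(m,d)$ whose other zeros lie in $[-1,1]$ and have multiplicity at most $T$.*

*Proof* Take $\lambda=\gamma T/d$ and $M_j=m+(n-j)\nu T$. Let $v$ be monic with $k-\nu nT$ simple zeros, all in $(1/2,1)$. We construct configurations of depth $j=0,\dots,n$ such that the polynomials

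$$f_j=v\,(z-a_j)^{M_j}g_j^{\,T},$$

all of degree $d$, satisfy $f_{j+1}\equiv f_j\pmod{W_j}$. The $j$th answer is taken from $f_j$. We start from $g_0=1$.

Suppose that $j<n$ answers have been given, and that the method requests the node $z_{j+1}$. One of the points $a_j\pm4\rho_{j+1}$ is at distance at least $4\rho_{j+1}$ from it. Call that point $a_{j+1}$. If $j=0$, put $\tilde g=1$. Otherwise consider

$$\phi(z)=\left(\frac{z-a_j}{z-a_{j+1}}\right)^{M_{j+1}/T}\prod_{\mu=1}^\nu\frac{z-a_j}{z-\zeta_{j+1,\mu}},$$

with the principal branch of the power. For $|z-a_j|\ge\rho_j/2$, each fraction has the form $(1-w)^{-1}$ with $|w|\le12\lambda$. The exponents add up to $M_j/T\le d/T$. Thus $|\log\phi|\le24\lambda d/T=24\gamma$ and $|\phi-1|\le48\gamma$, so Lemma 2 provides $\tilde g$.

In both cases we set

$$g_{j+1}=\tilde g\prod_{\mu=1}^\nu(z-\zeta_{j+1,\mu}).$$

Properties (a) and (b) hold at depth $j+1$. For $j\ge1$, replacing $\tilde g$ by $\phi g_j$ turns $f_{j+1}$ into $f_j$. The interpolation property therefore gives $f_{j+1}\equiv f_j\pmod{W_j}$.

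After the last answer, let $a^\pm=a_n\pm4\rho_{n+1}$. Lemma 2 applies in the same way to $((z-a_n)/(z-a^\pm))^{m/T}$ and gives polynomials $\tilde g^\pm$ with

$$f^\pm:=v\,(z-a^\pm)^m(\tilde g^\pm)^T\equiv f_n\pmod{W_n}.$$

Each $\tilde g^\pm$ has one simple zero in each of the $\nu n$ disjoint intervals $I_{l,\mu}$, whereas $a^\pm\in\mathcal D_n$. All these points have modulus at most $6\rho_1<1/2$. Hence $f^\pm$ belong to $\mathcal P(m,d)$ and have the stated properties. Their $m$-fold zeros are $8\rho_{n+1}=\lambda^n/2$ apart, which proves (16). $\square$

### 3.1 The optimal number of evaluations

We can now match the upper and lower bounds.

**Theorem 4** *(i) Formula (4) holds for all $2\le m<d$ and $L\ge1$, with constants depending only on $s$.*

*(ii) Fix $\theta\in[1/2,1)$. If $1/2\le m/d\le\theta$ and $d\ge L$, then, as $L\to\infty$,*

$$N(m,d,\varepsilon)=\frac L{\log L}\left(1+O_{s,\theta}\left(\frac{\log\log L}{\log L}\right)\right).$$

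*Proof* We first show that $N\le2k+2$. Evaluate $f$ and $f'$ at $k+1$ distinct points of the upper half-plane. Suppose that $\tilde f\in\mathcal P(m,d)$ has the same values. Then $f'/f-\tilde f'/\tilde f$ has at most $2k+2$ poles, all simple, and vanishes at infinity, at the nodes and at their conjugates. So it is identically zero, and $\tilde f=f$.

By Theorem 2 and the obvious bound $N\ge1$, we have $N\ge\Delta/\nu$. If $d>3m$, then $\Delta>k/3$, and (4) follows. From now on, $d\le3m$.

For the upper bound, it remains to show that $N=O(\Delta+1+L/\log(2Ld/k))$. If $d/k\le9L$, this follows from Theorem 1.

If $d/k>9L$, then $m>8k$, and we use step (1) from a complex point. Given $\xi\in[x-r,x+r]$, take $z=x+\mathrm ir$. Then $f'(z)/f(z)=m/(z-\xi)+S$ with $|S|\le k/r$, and so

$$\left|z-m\frac{f(z)}{f'(z)}-\xi\right|=\frac{|z-\xi|^2|S|}{|m+(z-\xi)S|}\le\frac{2kr}{m-\sqrt2\,k}\le\frac{4k}m\,r .$$

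Taking real parts and repeating gives $N\le2\lceil L/\log(m/(4k))\rceil$. This suffices, because $\log(2Ld/k)\le2\log(d/k)\le8\log(m/(4k))$.

For the lower bound, put $n=N$ and suppose that $\nu n\le k$. The integer $T=\lfloor k/(\nu n)\rfloor$ satisfies $k/(2\nu n)\le T\le k/4<m$. Theorem 3 gives

$$L\le n\log(C_1nd/k),\qquad C_1=8\nu/\gamma .$$

If $n\le L$, it follows that $n\ge L/\log(C_1Ld/k)$. If $n>L$, the same inequality is trivial. In every case, therefore,

$$N\ge\min\left\{\frac k\nu,\ \frac L{\log(C_1Ld/k)}\right\}. \tag{17}$$

Together with $N\ge\max\{1,\Delta/\nu\}$, this proves (i).

Under the hypotheses of (ii), we have $\Delta=0$, $d/k\le1/(1-\theta)$ and $k\ge(1-\theta)L$. So (10) and (17) prove (ii). $\square$

**Remark 2** Real zeros and complex nodes are both needed for a bound independent of the degree. Let $m>s$ and $sn\le k$, and suppose either that the nodes must be real or that the other zeros may be complex. We can then answer zero to all $n$ evaluations by placing an $s$-fold zero at every distinct node. Every other point of $[-1,1]$ remains a possible value of $\xi$.

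## 4 Examples

The following examples are consequences of the theorems. We take $s=2$ and run $l$ iterations of (1)–(2), that is, $n=4l$ evaluations. The starting point is chosen independently of $f$. The weight functions, and the rules that select the $m$th roots from the data, are arbitrary. A breakdown of the iteration counts as an infinite error.

**Example 1** The van der Waals cubic in (3) has $m/d=2/3$. Keep this ratio and take $m=32l$, $d=48l$. By Theorem 3 with $T=1$, there is $f\in\mathcal P(m,d)$, with all other zeros simple, such that

$$|x_l-\xi|\ge\frac14\left(\frac{\gamma}{48\,l}\right)^{4l}.$$

So no estimate $|x_l-\xi|\le Cc^{\,p^l}$, with $c<1<p$, holds uniformly over the degrees with this ratio. The same is true of every method that uses four values of $f$ or $f'$ per iteration, with or without memory. On the other hand, Theorem 1 gives a worst-case error $n^{-(1-o(1))n}$ with $n$ evaluations in all these degrees.

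**Example 2** The characteristic polynomial in (3) has $m/d=3/8$. Take $m=24l$ and $d=64l$, or keep the triple zero and take $d=16l+6$. In both cases $d-2m=2sn$. By Theorem 2, the supremum of $|x_l-\xi|$ over the class is at least $1$, even when all other zeros are simple. After $l$ iterations, the guarantee is thus no better than that of the constant guess $0$.

**Remark 3** The unfavourable polynomials depend on $l$, and their degrees grow with it. The examples therefore do not contradict a local order theorem for a fixed $f$, or the dynamical planes computed in [1] for (3). They limit how far those observations can be extended.

## 5 Conclusions

We have determined, up to a constant factor, the worst-case number of evaluations needed to find the zero of highest multiplicity of a real-rooted polynomial. When this zero accounts for a fixed fraction of the degree below one half, no method saves more than a constant factor over reconstructing the whole polynomial. For a fixed fraction in $[1/2,1)$ and degree at least $\log(1/\varepsilon)$, the optimal number is asymptotic to $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

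These results concern deterministic methods, exact values and derivatives of bounded order. We have not bounded the arithmetic cost of the exclusion test or studied rounding errors, so the optimality proved here refers only to the number of evaluations.
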